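# Convex gap functions for monotone generalized weak vector variational inequalities and the exact number of auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we consider monotone generalized weak vector variational inequalities with $m$ criteria and continuous data on a compact convex set. By means of an explicit gap function, we reformulate each of them as a convex vector optimization problem with $m-1$ auxiliary variables. This gives a necessary and sufficient optimality condition in terms of a contingent derivative. We then prove that the number $m-1$ is optimal in the worst case. For every pointed closed convex ordering cone with nonempty interior, there is a smooth monotone problem in $\mathbb R^m$ for which every faithful convex reformulation needs $m-1$ auxiliary variables, however many objectives it has and however they are ordered. Here a reformulation has continuous objectives on a compact convex set. It is faithful if, for instance, the auxiliary values belonging to each solution form a convex set. The same bound holds for an affine strongly monotone problem when the scalarization weights must be preserved.

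**Keywords** Gap function · Generalized weak vector variational inequality · Convex vector optimization · Auxiliary variables · Optimality conditions

**Mathematics Subject Classification** 49J40 · 90C25 · 90C29 · 90C46

## 1 Introduction

The purpose of a gap function is to turn a variational inequality into an optimization problem. For a monotone scalar variational inequality, this can be done within convex programming: the dual, or Minty, gap function is convex, and its minimizers are the solutions (see [9]). Other convex reformulations of scalar problems can be found in [1].

For the vector variational inequalities of Giannessi [11], the solution set is usually not convex, so no real-valued convex function can play this role. Real-valued gap functions without convexity were studied in [7,19,22]. Chen et al. [8] proposed set-valued gap functions, and Altangerel et al. [3] derived further ones from conjugate duality. The contingent derivatives of set-valued gap functions were investigated by Li et al. [18] for Stampacchia problems and by Meng and Li [20] for Minty problems.

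Zhu et al. [23] placed both types in one model. Let $K\subset\mathbb R^n$, let $C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and let $F(x,z)$ be a linear operator from $\mathbb R^n$ to $\mathbb R^m$ for $x,z\in K$. The generalized weak vector variational inequality (GWVVI, in short) asks for $x\in K$ with

$$F(x,z)(x-z)\notin \operatorname{int}C,\quad \forall z\in K.$$

It contains two classical problems.

**Case (\*)** If $F(x,z)=A(x)$, it is the weak vector variational inequality.

**Case (\*\*)** If $F(x,z)=A(z)$, it is the Minty weak vector variational inequality.

In [23], a set-valued gap function was attached to the (GWVVI), and a necessary condition and a different sufficient condition were obtained from a contingent derivative.

These works leave open the vector counterpart of the scalar theorem: is a monotone vector variational inequality equivalent to a *convex vector* optimization problem, and at what cost? The passage in the opposite direction is classical [16]. We answer the question for continuous monotone data on a compact convex set, measuring the cost by the number of auxiliary variables. The terms used below are made precise in Definitions 2.1 and 2.2.

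1. An explicit formula gives a convex reformulation with the same ordering cone and $m-1$ auxiliary variables. It is faithful and preserves the weights (Theorem 3.1). It yields one derivative condition that is both necessary and sufficient (Theorem 3.2).
2. For every $m\ge2$ and every $C$, there is a $C^\infty$ monotone problem that has no faithful convex reformulation with fewer auxiliary variables (Theorem 4.1). The reformulation may have any finite number of objectives and any ordering cone, and its weights need not be related to the original ones. This is our main result. Some faithfulness condition is necessary for it, because of space-filling curves (Remark 4.1).
3. If the weights must be preserved, then $m-1$ auxiliary variables are needed already for an affine strongly monotone problem (Theorem 4.2).

We are not aware of an earlier convex reformulation of this generality, or of earlier lower bounds of this kind. One idea behind Theorem 4.1 is old: a fan of nonparallel segments obstructs convexification (see Fenchel [10] and, for Pareto sets, Kannai and Mantel [13]). To make this obstruction survive auxiliary variables and additional objectives, we combine it with Bing maps [15,17] and with an estimate for the singularities of convex functions [2,4].

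The paper is arranged as follows. Section 2 contains the definitions and the known results that we use. In Sect. 3, we construct the convex gap function and derive the optimality condition. In Sect. 4, we prove the lower bounds.

## 2 Notations and preliminaries

From now on, $K\subset\mathbb R^n$ is nonempty, compact and convex, and $F$ is continuous on $K\times K$. An *ordering cone* is a pointed closed convex cone with nonempty interior. We write $y\le_C y'$ if $y'-y\in C$, and denote the dual cone by $C^*$. Norms without a subscript are Euclidean or operator norms. Fix $e\in\operatorname{int}C$ and put

$$\Lambda:=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\},\qquad d:=m-1 .$$

Then $\Lambda$ is a compact convex set of dimension $d$. Let $A(x):=F(x,x)$ and $A_\lambda(x):=A(x)^\top\lambda$.

**Definition 2.1** The (GWVVI) is called *monotone* if

$$A(z)(x-z)\le_C F(x,z)(x-z)\le_C A(x)(x-z),\quad\forall x,z\in K.$$

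In Cases (\*) and (\*\*), this is the usual $C$-monotonicity of $A$, that is, the monotonicity of $A_\lambda$ for every $\lambda\in\Lambda$.

We denote the solution set of the (GWVVI) by $S$. As in [23], $x\in K$ is a *local solution* if the defining relation holds for all $z\in K$ near $x$. For $\lambda\in\Lambda$ and $x\in K$, let

$$S_\lambda:=\{x\in K\mid\langle A_\lambda(x),z-x\rangle\ge0,\ \forall z\in K\},\qquad g(x,\lambda):=\max_{z\in K}\langle A_\lambda(z),x-z\rangle .$$

The function $g$ is nonnegative, Lipschitz, and convex in each variable separately. Note that $g(x,\cdot)$ is the support function of the set $G(x)=\bigcup_{z\in K}A(z)(x-z)$ studied in [20,23]. The following is the standard scalarization (cf. [16]), adapted to the (GWVVI).

**Proposition 2.1** *Let the (GWVVI) be monotone. Then $S_\lambda=\{x\in K\mid g(x,\lambda)=0\}$ is nonempty, compact and convex for every $\lambda\in\Lambda$, and $S=\bigcup_{\lambda\in\Lambda}S_\lambda$. Every local solution is a solution.*

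*Proof* The assertions about $S_\lambda$ follow from the Hartman–Stampacchia theorem and Minty's lemma [14]. If $x\in S_\lambda$, then

$$\langle\lambda,F(x,z)(x-z)\rangle\le\langle A_\lambda(x),x-z\rangle\le0,\quad \forall z\in K,$$

so $x\in S$.

Conversely, let $x$ be a local solution. If $A(x)(x-z)\in\operatorname{int}C$ for some $z\in K$, then $z_t:=x+t(z-x)$ satisfies $F(x,z_t)(x-z_t)\in\operatorname{int}C$ for small $t>0$, which is impossible. Hence the convex set $A(x)(x-K)$ misses $\operatorname{int}C$. Separating these two sets gives $\lambda\in\Lambda$ with $x\in S_\lambda$. □

A *convex vector optimization problem* $(\Omega,\Phi,P)$ consists of a nonempty compact convex set $\Omega$ in a Euclidean space, an ordering cone $P\subset\mathbb R^p$, and a continuous map $\Phi:\Omega\to\mathbb R^p$ such that $\langle w,\Phi\rangle$ is convex for all $w\in P^*$. Its weakly efficient set is

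$$E:=\{\xi\in\Omega\mid\Phi(\xi)-\Phi(\xi')\notin\operatorname{int}P,\ \forall\xi'\in\Omega\}.$$

Let $\Delta$ be a base of $P^*$, defined in the same way as $\Lambda$, and let $E_w$ be the set of minimizers of $\langle w,\Phi\rangle$ on $\Omega$. The sets $E_w$ are nonempty and convex, the map $w\mapsto E_w$ has a compact graph over $\Delta$, and $E=\bigcup_{w\in\Delta}E_w$ (see [12]).

**Definition 2.2** Let $\pi:\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ be the projection. A convex vector optimization problem with $\Omega\subset\mathbb R^n\times\mathbb R^k$ is a *convex reformulation of the (GWVVI) with $k$ auxiliary variables* if $\pi(E)=S$.

(i) It is *faithful* if there is a set-valued map $\sigma:S\to2^E$, with closed graph and nonempty convex values, such that $\pi(\sigma(x))=\{x\}$ for all $x\in S$.

(ii) It *preserves the weights* if $P=C$ and $\pi(E_\lambda)=S_\lambda$ for all $\lambda\in\Lambda$.

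In particular, a reformulation is faithful if $\pi$ is one-to-one on $E$, if all the sets $E\cap\pi^{-1}(x)$ are convex, or if the auxiliary variables can be chosen as continuous functions of the solution.

For a set-valued map $W$, the *contingent derivative* $DW(\hat x,\hat y)$ is the map whose graph is the contingent cone $T(\operatorname{gph}W,(\hat x,\hat y))$. For a convex set, the contingent cone is the polar of the normal cone [5].

Next, we record three known results. We denote the $k$-dimensional Hausdorff measure by $\mathcal H^k$, so that $\mathcal H^0$ is the counting measure.

**Proposition 2.2** (a consequence of [21, Theorem 31.1]) *Let $f_1\le f_2$ be real functions on a nonempty convex subset of a Euclidean space, with $f_1$ concave and $f_2$ convex. Then some affine function lies between them.*

**Proposition 2.3** [2,4] *Let $\psi:\mathbb R^l\to\mathbb R$ be convex and let $k\ge0$ be an integer. Then $\{y\mid\dim\partial\psi(y)\ge l-k\}$ has $\sigma$-finite $\mathcal H^k$ measure.*

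**Proposition 2.4** [15,17] *On every compact metric space there is a continuous real function such that every continuum contained in one of its level sets is hereditarily indecomposable. In particular, its level sets contain no arcs, so it is nonconstant along every nonconstant path.*

## 3 A convex gap function and optimality conditions for the (GWVVI)

In this section, the (GWVVI) is monotone. Choose $R>\max_{x\in K}\|x\|$ and $\kappa>0$ with $\kappa\ge\max_{z\in K}\|A(z)\|^2$. For $(x,\mu)\in K\times\Lambda$, define

$$\gamma(x,\mu):=\frac{g(x,\mu)^2}{R^2-\|x\|^2},\qquad \Phi(x,\mu):=\big(\gamma(x,\mu)+\kappa\|\mu\|^2\big)e-2\kappa\mu. \tag{1}$$

Since $\dim\Lambda=m-1$, the vector $\mu$ represents $m-1$ real variables.

**Theorem 3.1** *The problem $(K\times\Lambda,\Phi,C)$ is convex, and $E_\lambda=S_\lambda\times\{\lambda\}$ for all $\lambda\in\Lambda$. It is a faithful convex reformulation of the (GWVVI) with $m-1$ auxiliary variables, and it preserves the weights.*

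*Proof* For $a\ge0$ and $c>0$, we have $a^2/c=\max_{t\ge0}(2ta-t^2c)$. Hence $\gamma(x,\mu)+\kappa\|\mu\|^2$ is the supremum, over $t\ge0$ and $z\in K$, of

$$2t\langle A_\mu(z),x-z\rangle-t^2(R^2-\|x\|^2)+\kappa\|\mu\|^2 .$$

This expression equals

$$\|tx+A_\mu(z)\|^2+\big(\kappa\|\mu\|^2-\|A_\mu(z)\|^2\big)-2t\langle A_\mu(z),z\rangle-t^2R^2 .$$

It is jointly convex in $(x,\mu)$, since $A_\mu(z)$ is linear in $\mu$ and the term in parentheses is a nonnegative quadratic form. Therefore, for every $\lambda\in\Lambda$, the function

$$\langle\lambda,\Phi(x,\mu)\rangle=\gamma(x,\mu)+\kappa\|\mu-\lambda\|^2-\kappa\|\lambda\|^2 \tag{2}$$

is convex. By Proposition 2.1, its set of minimizers is $S_\lambda\times\{\lambda\}$, and $\pi(E)=S$. Finally, the set

$$E\cap\pi^{-1}(x)=\{x\}\times\{\lambda\in\Lambda\mid g(x,\lambda)\le0\}$$

is convex for every $x\in S$, so the reformulation is faithful. □

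*Remark 3.1* Formula (1) uses no knowledge of the solutions. By (2), an $\varepsilon$-minimizer $(x,\mu)$ of $\langle\lambda,\Phi\rangle$ satisfies $g(x,\mu)\le R\sqrt\varepsilon$ and $\|\mu-\lambda\|\le\sqrt{\varepsilon/\kappa}$.

We can also absorb the auxiliary variables into a set-valued gap function. Let

$$W(x):=\bigcup_{\mu\in\Lambda}\big(\Phi(x,\mu)+C\big)\quad\text{for }x\in K,$$

and let $W(x):=\emptyset$ otherwise. By Theorem 3.1, $\operatorname{gph}W$ is convex.

**Theorem 3.2** *Let $\hat x\in K$.*

*(i) If $\hat x\in S_\lambda$ and $\hat y:=\Phi(\hat x,\lambda)$, then $DW(\hat x,\hat y)$ has domain $T(K,\hat x)$, and*

$$DW(\hat x,\hat y)(u)=\{v\in\mathbb R^m\mid\langle\lambda,v\rangle\ge0\},\quad\forall u\in T(K,\hat x).$$

*(ii) The point $\hat x$ is a solution, or equivalently a local solution, of the monotone (GWVVI) if and only if there is $\hat y\in W(\hat x)$ such that*

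$$DW(\hat x,\hat y)(u)\cap(-\operatorname{int}C)=\emptyset,\quad\forall u\in\mathbb R^n. \tag{3}$$

*Proof* (i) A vector $(x^*,-y^*)$ is normal to $\operatorname{gph}W$ at $(\hat x,\hat y)$ if and only if $y^*=t\nu$ for some $t\ge0$ and $\nu\in\Lambda$, and $(\hat x,\lambda)$ minimizes the convex function

$$t\gamma(x,\mu)+t\kappa\|\mu-\nu\|^2-\langle x^*,x\rangle$$

on $K\times\Lambda$. Since $g$ is Lipschitz and $g(\hat x,\lambda)=0$, the function $\gamma$ has zero derivative at $(\hat x,\lambda)$. So minimality means that $x^*$ is normal to $K$ at $\hat x$ and

$$t\langle\lambda-\nu,\mu-\lambda\rangle\ge0,\quad\forall\mu\in\Lambda.$$

Taking $\mu=\nu$, we see that the last condition is equivalent to $y^*=t\lambda$. Passing to polar cones proves (i).

(ii) Necessity follows from (i) and Proposition 2.1. Conversely, suppose that (3) holds. Since $\operatorname{gph}W$ is convex,

$$\Phi(x,\mu)-\hat y\in DW(\hat x,\hat y)(x-\hat x),\quad\forall (x,\mu)\in K\times\Lambda.$$

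Hence $\hat y-\Phi(x,\mu)\notin\operatorname{int}C$. Choose $\hat\mu\in\Lambda$ with $\Phi(\hat x,\hat\mu)\le_C\hat y$. Then $(\hat x,\hat\mu)$ is weakly efficient, and $\hat x\in S$ by Theorem 3.1. □

The next example shows the construction at work.

*Example 3.1* Consider Case (\*) with $C=\mathbb R^2_+$, $e=(1,1)$ and $K=\{x\in\mathbb R^2\mid\|x\|\le2\}$. For $\mu\in\Lambda$, put $t:=\mu_1-\mu_2\in[-1,1]$ and

$$A_\mu(x):=(x_1-1+tx_2,\ x_2-tx_1).$$

For $t\neq0$, this is not a gradient field. The solution set is the half circle $\{(1,t)/(1+t^2)\mid |t|\le1\}$. A direct calculation gives $g(x,\mu)=\frac14\|A_\mu(x)\|^2$, and we may take $R^2=5$ and $\kappa=26$. Up to additive constants, the two jointly convex objectives in (1) are

$$\frac{\big((x_1-1+tx_2)^2+(x_2-tx_1)^2\big)^2}{16\,(5-\|x\|^2)}+13(t\mp1)^2 .$$

## 4 Lower bounds for the number of auxiliary variables

In this section, $m\ge2$ and $C\subset\mathbb R^m$ is an arbitrary ordering cone. We use affine coordinates on $\Lambda$, and so regard it as a compact convex subset of $\mathbb R^d$ with nonempty interior. A family $A_\lambda$ of vector fields that is affine in $\lambda\in\Lambda$ determines a unique operator $A$, and hence a problem of the form (\*). If all the $A_\lambda$ are monotone, Proposition 2.1 shows that the form (\*\*) has the same solutions.

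The number of auxiliary variables enters our proofs through the following lemma.

**Lemma 4.1** *Let $\Omega\subset\mathbb R^n\times\mathbb R^k$ be nonempty and convex, with $k<d$. Let $a:\Omega\to[0,\infty)$, $b:\Omega\to\mathbb R^d$ and $\delta>0$ be such that the functions $a\pm\delta b_j$, $j=1,\dots,d$, are convex. Then there are $\theta\in\mathbb R^d\setminus\{0\}$ and an affine function $\ell$ on $\mathbb R^n$ such that*

$$|\langle\theta,b(\xi)\rangle-\ell(\pi\xi)|\le\frac{\|\theta\|_1}{\delta}\,a(\xi),\quad\forall\xi\in\Omega .$$

*Proof* The concave function $b_j-a/\delta$ lies below the convex function $b_j+a/\delta$. By Proposition 2.2, there is an affine function $\ell_j$ on $\mathbb R^{n+k}$ with $|b_j-\ell_j|\le a/\delta$ on $\Omega$. Since $d>k$, some nontrivial combination $\sum_j\theta_j\ell_j$ does not depend on the last $k$ variables. □

We now construct the problem used in the main theorem. Let $\beta:\Lambda\to\mathbb R$ be given by Proposition 2.4, and let $q_1,q_2,\dots$ enumerate the rational numbers without repetition. Put $s(t):=\{\sin(1/t)\}$ for $t\ne0$ and $s(0):=[-1,1]$, and define

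$$I(t):=2+\sum_{j\ge1}2^{-j}s(t-q_j)\subset[1,3].$$

Thus $I(t)$ is a singleton for irrational $t$ and a nondegenerate compact interval for rational $t$. Passing to the limit term by term along subsequences shows that $I$ has a closed graph and the following property.

**(O)** Let $q$ be rational, let $c_i\to q$ with $c_i\ne q$, and let $r_i\in I(c_i)$. If $\sin(1/(c_i-q))=1$ for all $i$, then $r_i\to\max I(q)$. If $\sin(1/(c_i-q))=-1$ for all $i$, then $r_i\to\min I(q)$.

Let

$$K:=\{r(1,\mu)\mid1\le r\le3,\ \mu\in\Lambda\}\subset\mathbb R\times\mathbb R^d=\mathbb R^m .$$

This set is compact and convex, and $r$ and $\mu$ are smooth functions of $x=r(1,\mu)$ on the half-space $r>0$.

**Proposition 4.1** *There is a $C$-monotone operator $A$ on $K$, of class $C^\infty$ on a neighborhood of $K$, such that*

$$S_\lambda=\{r(1,\lambda)\mid r\in I(\beta(\lambda))\},\quad\forall\lambda\in\Lambda. \tag{4}$$

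*Proof* Let $\Sigma$ be the union of the sets on the right of (4). It is compact. For $x=r(1,\mu)$, put

$$B_\lambda(x):=r\big(-\langle\mu-\lambda,\mu\rangle,\ \mu-\lambda\big).$$

For $x'=r'(1,\mu')$, we have $\langle B_\lambda(x),x'\rangle=rr'\langle\mu-\lambda,\mu'-\mu\rangle$. Hence

$$\langle B_\lambda(x)-B_\lambda(x'),x-x'\rangle=rr'\|\mu-\mu'\|^2. \tag{5}$$

Let $x_0=r_0(1,\mu_0)\in K\setminus\Sigma$. Choose a number $c$ and a sign such that $\pm(r-c)$ is positive at $r_0$ and negative on the interval $I(\beta(\mu_0))$. Since $\Sigma$ is compact, for large $M$ the function

$$\varphi(x):=\pm(r-c)-M\|\mu-\mu_0\|^2$$

is nonpositive on $\Sigma$, while $\varphi(x_0)>0$. Hence there are countably many such functions $\varphi_j$ with $\Sigma=\{x\in K\mid\varphi_j(x)\le0,\ \forall j\}$.

Let $\chi$ be the smooth function that vanishes on $(-\infty,0]$ and satisfies $\chi''(t)=\exp(-1/t)$ for $t>0$. Then $0\le\chi''\le1$, and $0\le\chi'(t)\le t\chi''(t)$ for $t\ge0$.

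Along an affinely parametrized segment in $K$, we have $\ddot r=0$ and $\ddot\mu=-2\dot r\dot\mu/r$. It follows that

$$|\dot r|\le|\dot\varphi_j|+M_j\|\dot\mu\|,\qquad|\ddot\varphi_j|\le M_j\big(\|\dot\mu\|^2+\|\dot\mu\|\,|\dot\varphi_j|\big),$$

with constants $M_j$ independent of the segment. Since $\varphi_j$ is bounded on $K$, there are further constants $M_j'$ and $M_j''$ such that

$$\frac{d^2}{dt^2}\chi(\varphi_j)\ge\chi''(\varphi_j)\Big(\dot\varphi_j^2-M_j'\big(\|\dot\mu\|^2+\|\dot\mu\|\,|\dot\varphi_j|\big)\Big)\ge-M_j''\|\dot\mu\|^2 .$$

Choose $\varepsilon_j>0$ so small that $\sum_j\varepsilon_jM_j''\le\frac12$ and the series $\Gamma:=\sum_j\varepsilon_j\chi(\varphi_j)$ converges with all derivatives on compact subsets of $\{r>0\}$. Then $\Gamma\ge0$, its zero set in $K$ is $\Sigma$, and $\ddot\Gamma\ge-\frac12\|\dot\mu\|^2$ along segments in $K$.

On the segment from $x$ to $x'$, parametrized by $t\in[0,1]$, we have $\dot\mu(t)=rr'(\mu'-\mu)/r(t)^2$. Since $r(t)\ge1$ and $\int_0^1r(t)^{-2}dt=1/(rr')$, we get

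$$\int_0^1\|\dot\mu\|^2dt\le rr'\|\mu-\mu'\|^2.$$

Together with (5), this shows that $A_\lambda:=B_\lambda+\nabla\Gamma$, which is affine in $\lambda$, satisfies

$$\langle A_\lambda(x)-A_\lambda(x'),x-x'\rangle\ge\tfrac12\|\mu-\mu'\|^2,\quad\forall x,x'\in K. \tag{6}$$

So $A$ is $C$-monotone.

Every point $x^*$ of the right side of (4) satisfies $A_\lambda(x^*)=0$, and so belongs to $S_\lambda$. Fix such an $x^*$ and let $x\in S_\lambda$. Then $\langle A_\lambda(x),x-x^*\rangle\le0$, so (6) gives $\mu=\lambda$, and hence $B_\lambda(x)=0$. The function $\Gamma$ is convex on $[x^*,x]$, because $\dot\mu=0$ there. Therefore

$$\Gamma(x)\le\Gamma(x^*)+\langle\nabla\Gamma(x),x-x^*\rangle\le0,$$

that is, $x\in\Sigma$. This proves (4). □

The sets (4) are pairwise disjoint, and each lies on a ray from the origin. The next lemma says that one cannot move through them without meeting nondegenerate radial segments.

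**Lemma 4.2** *Let $S_\lambda$ be given by (4). Let $X$ be a set-valued map on a compact interval, with closed graph and nonempty values, such that $X(t)\subset S_{\lambda(t)}$ for a nonconstant function $\lambda(\cdot)$. Then there are a point $t_0$ and a strictly monotone sequence $t_i\to t_0$, $i\ge1$, such that, for every $i\ge0$, the set $X(t_i)$ has at least two points and $\lambda(\cdot)$ is not locally constant at $t_i$.*

*In particular, every convex subset of $S$ is contained in a single $S_\lambda$.*

*Proof* The function $\lambda(\cdot)$ has a compact graph, so it is continuous. By the choice of $\beta$, the function $h:=\beta\circ\lambda$ is nonconstant. After restricting and affinely reparametrizing the interval, we may assume that it is $[0,1]$ and that $h(0)<h(1)$.

For $h(0)<c<h(1)$, put $t(c):=\max\{t\mid h(t)\le c\}$. Then $h(t(c))=c$ and $h>c$ on $(t(c),1]$, so $\lambda(\cdot)$ is not locally constant at $t(c)$. The function $t(\cdot)$ is strictly increasing. It is also right-continuous: if $c_i\downarrow c$, then the limit $t^*\ge t(c)$ of $t(c_i)$ satisfies $h(t^*)=c$, so $t^*=t(c)$.

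Let $q\in(h(0),h(1))$ be rational. Take $c_i\downarrow q$ as in either part of (O), and take any points of $X(t(c_i))$. By (O), these points converge to the corresponding endpoint of the nondegenerate segment $S_{\lambda(t(q))}$. Hence $X(t(q))$ contains both endpoints. It remains to put $t_0:=t(q)$ and $t_i:=t(q^{(i)})$, where the rational numbers $q^{(i)}$ decrease strictly to $q$.

The last assertion follows by letting $X$ be the single-valued parametrization of a segment in $S$. □

**Theorem 4.1** *Every faithful convex reformulation of the smooth monotone problem in Proposition 4.1 has at least $m-1$ auxiliary variables, whatever its number of objectives and its ordering cone.*

*Proof* Suppose that $(\Omega,\Phi,P)$ is a faithful convex reformulation with $k<d$ auxiliary variables. Adding variables fixed at zero, we may assume that $k=d-1$.

*Step 1. Notation.* In affine coordinates, $\Delta$ is a compact convex subset of $\mathbb R^l$ with nonempty interior, where $l=p-1$. Here $l\geq1$, because $S$ is not convex. In these coordinates, the scalarization with weight $w$ has the form $f_0-\langle w,f\rangle$, with continuous $f_0:\Omega\to\mathbb R$ and $f:\Omega\to\mathbb R^l$. Define finite convex functions on $\mathbb R^l$ by

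$$v(w):=\max_{\Omega}\big(\langle w,f\rangle-f_0\big),\qquad\psi(y):=\max_{w\in\Delta}\big(\langle w,y\rangle-v(w)\big).$$

The subdifferential $\partial\psi(y)$ is the set of maximizers in the second formula.

Let $w\in\operatorname{int}\Delta$. The scalarization with weight $w$ is constant on $E_w$, and those with all nearby weights are convex. Hence $f$ is affine on $E_w$. The formula for the subdifferential of a maximum now gives

$$\partial v(w)=\operatorname{conv}f(E_w)=f(E_w),\quad\forall w\in\operatorname{int}\Delta. \tag{7}$$

By Lemma 4.2, for each $w\in\Delta$ there is a unique $L(w)\in\Lambda$ with $\pi(E_w)\subset S_{L(w)}$. The map $L$ has a compact graph, so it is continuous.

*Step 2. If $\bar w\in\operatorname{int}\Delta$, $\bar y\in\partial v(\bar w)$ and $\beta(L(\bar w))$ is irrational, then $\dim\partial\psi(\bar y)\ge l-k$.*

Suppose, on the contrary, that $\dim\partial\psi(\bar y)\le l-d$. Since $\bar w\in\partial\psi(\bar y)$, there is an injective linear map $T:\mathbb R^d\to\mathbb R^l$ such that $w(z):=\bar w+Tz$ belongs to $\partial\psi(\bar y)$ only for $z=0$. Rescaling $T$, we may assume that $w(z)\in\operatorname{int}\Delta$ for $\|z\|\le2$. Put

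$$b_0:=f_0-\langle\bar w,f\rangle+v(\bar w),\qquad b:=T^\top(f-\bar y),$$

$$u(z):=\max_\Omega\big(\langle z,b\rangle-b_0\big)=v(w(z))-v(\bar w)-\langle Tz,\bar y\rangle .$$

Then $u(0)=0$ and $\rho:=\min_{\|z\|=1}u(z)>0$. Let $U:=\{\eta\in\mathbb R^d\mid\|\eta\|<\rho\}$ and

$$h(\eta):=\max_{\|z\|\le1}\big(\langle z,\eta\rangle-u(z)\big).$$

The function $h$ is convex and Lipschitz. For $\eta\in U$, the maximizers, which form $\partial h(\eta)$, lie in the open unit ball. So $z\in\partial h(\eta)$ implies $\eta\in\partial u(z)=b(E_{w(z)})$, by (7).

For $\eta\in U$, define

$$\Xi(\eta):=\{\xi\in\Omega\mid b(\xi)=\eta,\ b_0(\xi)=h(\eta)\},\qquad X(\eta):=\pi(\Xi(\eta)).$$

For every $z\in\partial h(\eta)$, we have $\Xi(\eta)=E_{w(z)}\cap b^{-1}(\eta)\ne\emptyset$. Thus $X$ has nonempty values and a closed graph over $U$. Moreover, $X(\eta)\subset S_{\lambda(\eta)}$ for a function $\lambda(\cdot)$ with $\lambda(0)=L(\bar w)$.

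Fix $\eta\in U$ and $z\in\partial h(\eta)$. The function $a:=b_0-\langle z,b\rangle+u(z)$ is nonnegative. Since $\|z\|<1$, the functions $a\pm b_j$ are convex. Apply Lemma 4.1 to $a$ and $b-\eta$, with $\delta=1$, and evaluate the inequality on the sets $\Xi(\eta')$. We obtain $\theta$ with $\|\theta\|_\infty=1$ and an affine function $\ell$ such that

$$|\langle\theta,\eta'-\eta\rangle-\ell(x)|\le d\,\big(h(\eta')-h(\eta)-\langle z,\eta'-\eta\rangle\big),\quad\forall\eta'\in U,\ \forall x\in X(\eta'). \tag{8}$$

Let $U_j$ be the set of $\eta\in U$ for which (8) holds with some $z\in\partial h(\eta)$, some affine $\ell$, and some $\theta$ satisfying $\theta_j=\|\theta\|_\infty=1$. Since the sign of $(\theta,\ell)$ can be changed, $U_1,\dots,U_d$ cover $U$.

Each $U_j$ is closed in $U$. Indeed, $z$ and $\theta$ are bounded, and $\partial h$ has a closed graph. Also, (8) bounds the restrictions $\ell|_{X(U)}$ uniformly, and these lie in a finite-dimensional space. So we can pass to limits in (8).

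Let $Z$ be the relatively closed set of points of $U$ at which $\lambda(\cdot)$ is not locally constant. We show that $Z=\emptyset$.

Otherwise, since finitely many closed sets $U_j$ cover $Z$, there are an index $j$ and an open ball $B\subset U$, centered at a point of $Z$, with $Z\cap B\subset U_j$. The vectors $\zeta$ with

$$\zeta_j=1,\qquad\sum_{i\ne j}|\zeta_i|\le\tfrac12$$

include a basis of $\mathbb R^d$. If $\lambda(\cdot)$ were constant on all segments in $B$ with these directions, it would be constant near the center of $B$. Hence it is nonconstant on a segment in $B$ with such a direction $\zeta$.

Lemma 4.2 now gives points $\eta_0$ and $\eta_i=\eta_0+t_i\zeta$ of $Z\cap B$, where the numbers $t_i\ne0$ have one sign and tend to zero, such that each $X(\eta_i)$, $i\ge0$, has at least two points. For $i\ge1$, choose $(z^i,\theta^i,\ell_i)$ according to the definition of $\eta_i\in U_j$. Then $\langle\theta^i,\zeta\rangle\ge\frac12$.

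Taking $\eta=\eta'=\eta_i$ in (8), we see that $\ell_i$ vanishes at two distinct points of a ray from the origin. Hence $\ell_i(0)=0$, that is, $\ell_i$ is linear.

Next, take $\eta=\eta_i$ and $\eta'=\eta_0$. The numbers $\langle z^i,\zeta\rangle$ and $(h(\eta_i)-h(\eta_0))/t_i$ converge to the same one-sided derivative at $0$ of the convex function $t\mapsto h(\eta_0+t\zeta)$. So the right side of (8) is $o(|t_i|)$, and

$$\ell_i(x)=-t_i\langle\theta^i,\zeta\rangle+o(|t_i|),\quad\forall x\in X(\eta_0).$$

But $X(\eta_0)$ contains two points $x$ and $cx$ with $c\ne1$. By linearity, $c=\ell_i(cx)/\ell_i(x)\to1$, a contradiction.

Therefore $Z=\emptyset$, and $\lambda(\eta)=L(\bar w)$ on the ball $U$. Since $\beta(L(\bar w))$ is irrational, $S_{L(\bar w)}$ is a singleton $\{\bar x\}$. Apply (8) at a point $\eta\in U$ where $h$ is differentiable. The choice $\eta'=\eta$ gives $\ell(\bar x)=0$. Then $|\langle\theta,\eta'-\eta\rangle|=o(\|\eta'-\eta\|)$, which contradicts $\theta\ne0$. This completes Step 2.

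*Step 3. Faithfulness contradicts Step 2.*

Take two interior points of $\Lambda$ at which $\beta$ has different values, and a thin box around the segment joining them. For this step, choose affine coordinates on $\Lambda$ in which the box is $Q=[-1,1]^d$ and, for some $c_1<c_2$,

$$\beta<c_1\ \text{ on }Q\cap\{\lambda_1=-1\},\qquad\beta>c_2\ \text{ on }Q\cap\{\lambda_1=1\}. \tag{9}$$

Fix $w_0\in\operatorname{int}\Delta$ and write $w^\varepsilon:=(1-\varepsilon)w+\varepsilon w_0$. By uniform continuity, we can fix $\varepsilon\in(0,1)$ so that, for all $w\in\Delta$,

$$\|L(w^\varepsilon)-L(w)\|_\infty<\tfrac14,\qquad|\beta(L(w^\varepsilon))-\beta(L(w))|<\tfrac13(c_2-c_1). \tag{10}$$

The set $Y:=\bigcup_{w\in\Delta}\partial v(w^\varepsilon)$ is compact.

Suppose that $y\in\partial v(w)\cap\partial v(w')$ with $w,w'\in\operatorname{int}\Delta$. By (7), $y=f(\xi)$ for some $\xi\in E_w$. Then

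$$f_0(\xi)=\langle w,y\rangle-v(w)=\langle w',y\rangle-v(w').$$

So $\xi\in E_{w'}$, and hence $L(w)=L(w')$. Consequently, the rule $\hat L(y):=L(w^\varepsilon)$ for $y\in\partial v(w^\varepsilon)$ defines a map $\hat L:Y\to\Lambda$. It has a compact graph, so it is continuous. Choose a polynomial map $H:\mathbb R^l\to\mathbb R^d$ with $\|H-\hat L\|_\infty<\frac14$ on $Y$.

Let $J$ be the middle third of $[c_1,c_2]$. Fix $c\in J$ and $s_2,\dots,s_d\in[-\frac12,\frac12]$. We claim that

$$\Theta(y):=\big(\beta(\hat L(y))-c,\ H_2(y)-s_2,\ \dots,\ H_d(y)-s_d\big)$$

has a zero in $Y$.

Extend $\Theta$ continuously to $\operatorname{conv}Y$. Let $\sigma$ be as in Definition 2.2(i), and put $N(\xi):=\{w\in\Delta\mid\xi\in E_w\}$ for $\xi\in E$. Both $\sigma$ and $N$ have compact graphs and nonempty convex values. They extend, with the same properties, to $\operatorname{conv}S$ and $\operatorname{conv}E$, respectively. To see this, assign to each point the convex hull of the values at all its nearest points in the original domain.

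Let $\operatorname{proj}_Q$ be the metric projection onto $Q$. By Kakutani's theorem [5], the map

$$(\lambda,x,\xi,w,y)\longmapsto\{\operatorname{proj}_Q(\lambda-\Theta(y))\}\times S_\lambda\times\sigma(x)\times N(\xi)\times\partial v(w^\varepsilon)$$

has a fixed point in $Q\times\operatorname{conv}S\times\operatorname{conv}E\times\Delta\times\operatorname{conv}Y$. At this point, $x\in S_\lambda$. Hence $\xi\in E$ and $\pi\xi=x$, and hence $\xi\in E_w$. Thus $L(w)=\lambda$, $y\in Y$ and $\hat L(y)=L(w^\varepsilon)$.

By (9), (10) and the choice of $H$, we have $\Theta_j(y)>0$ if $\lambda_j=1$, and $\Theta_j(y)<0$ if $\lambda_j=-1$. On the other hand, the equation $\lambda=\operatorname{proj}_Q(\lambda-\Theta(y))$ forces $\lambda_j=-1$ if $\Theta_j(y)>0$, and $\lambda_j=1$ if $\Theta_j(y)<0$. Therefore $\Theta(y)=0$, as claimed.

It follows that, for every $c\in J$, the compact set

$$Y_c:=\{y\in Y\mid\beta(\hat L(y))=c\}$$

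has a Lipschitz image containing $[-\frac12,\frac12]^{k}$. When $k=0$, this means that $Y_c$ is nonempty. So $\mathcal H^k(Y_c)>0$.

For irrational $c$, Step 2 gives $Y_c\subset\{y\mid\dim\partial\psi(y)\ge l-k\}$. This set therefore contains uncountably many disjoint compact sets of positive $\mathcal H^k$ measure, contrary to Proposition 2.3. □

Theorems 3.1 and 4.1 together give the exact number.

**Corollary 4.1** *Let $m\ge2$ and let $C\subset\mathbb R^m$ be an ordering cone. The least $k$ such that every continuous monotone (GWVVI) with cone $C$, on a nonempty compact convex set of any finite dimension, has a faithful convex reformulation with $k$ auxiliary variables is $m-1$.*

*Remark 4.1* Faithfulness cannot be omitted when $m\ge3$, since a space-filling curve can encode all the weights in one variable. Take any monotone (GWVVI) and a continuous surjection $\lambda:[0,1]\to\Lambda$. Put

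$$Z:=\{(x,t)\mid t\in[0,1],\ x\in S_{\lambda(t)}\}.$$

This set is compact and has nonempty convex sections. Separating as in Proposition 4.1, we can describe $Z$ in $K\times[0,1]$ by countably many inequalities

$$\varphi_j(x,t):=\ell_j(x)-M_j(t-t_j)^2\le0,$$

where $\ell_j$ is affine and $M_j>0$. For sufficiently small $\varepsilon_j>0$, the function $\Gamma:=\sum_j\varepsilon_j\max\{\varphi_j,0\}$ is continuous and $\Gamma+t^2$ is convex. The two convex objectives $\Gamma+t^2$ and $\Gamma+(t-1)^2$ then have weakly efficient set $Z$, and $\pi(Z)=S$.

The operator in Theorem 4.1 is smooth, but it is not strictly monotone, and its solution set is irregular. Finally, we show that the same bound holds for very regular data if the weights must be preserved.

**Theorem 4.2** *For every $m\ge2$ and every ordering cone $C\subset\mathbb R^m$, there is an affine operator $A$ on $K=[-2,2]^m$, with every $A_\lambda$, $\lambda\in\Lambda$, strongly monotone, for which every convex reformulation that preserves the weights has at least $m-1$ auxiliary variables.*

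*Proof* Choose the affine coordinates so that $\Lambda$ contains the closed ball of radius $\delta:=10\sqrt d$ about $0\in\mathbb R^d$. For $x=(x_0,x')\in\mathbb R\times\mathbb R^d$, put

$$A_\lambda(x):=\big(x_0-1+\langle\lambda,x'\rangle,\ x'-x_0\lambda\big).$$

Its linear part is the identity plus a skew-symmetric matrix, so it is strongly monotone. Its zero is

$$x(\lambda):=\frac{(1,\lambda)}{1+\|\lambda\|^2}\in K,$$

and hence $S_\lambda=\{x(\lambda)\}$.

Suppose that a reformulation with $k<d$ preserves the weights. Write its scalarizations as $f_0-\langle\lambda,f\rangle$ and choose $\xi_0\in E_0$. Put $a:=f_0-f_0(\xi_0)\ge0$ and $b:=f-f(\xi_0)$. By Lemma 4.1, there are a unit vector $\theta$ and an affine function $\ell$ such that

$$|\langle\theta,b\rangle-\ell\circ\pi|\le\tfrac1{10}\,a\quad\text{on }\Omega. \tag{11}$$

For $s\in\{\pm1,\pm3\}$, choose $\xi_s\in E_{s\theta}$ and put $b^s:=\langle\theta,b(\xi_s)\rangle$. Also put $b^0:=0$. Since $\xi_s$ minimizes $a-s\langle\theta,b\rangle$, comparison with the other chosen points shows that $b^s$ is nondecreasing in $s$ and that $a(\xi_s)\le sb^s$. So the numbers $D_s:=b^s-b^{-s}$, $s=1,3$, satisfy

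$$0\le D_1\le D_3,\qquad a(\xi_s)+a(\xi_{-s})\le sD_s .$$

Let $\alpha$ be the value of the linear part of $\ell$ at $(0,\theta)$. Since $\pi\xi_s=x(s\theta)$, inequality (11) gives

$$\Big|D_s-\frac{2s}{1+s^2}\,\alpha\Big|\le\frac{s}{10}\,D_s,\qquad s=1,3 .$$

Consequently,

$$\tfrac7{10}D_3\le\tfrac35\alpha\le\tfrac35\cdot\tfrac{11}{10}D_1\le\tfrac{33}{50}D_3 .$$

Hence $D_1=D_3=0$ and $a(\xi_1)=0$. This means that $\xi_1\in E_0$, so $x(\theta)=x(0)$, a contradiction. □

*Remark 4.2* Theorems 3.1 and 4.2 show that $m-1$ is also the exact worst-case number for reformulations that preserve the weights, even among affine strongly monotone problems on boxes. Both lower bounds use $n=m$. We have not determined the exact number for fixed $n<m$, or for strongly monotone problems when the weights need not be preserved.

## References

1. Aghassi, M., Bertsimas, D., Perakis, G.: Solving asymmetric variational inequalities via convex optimization. Oper. Res. Lett. **34**, 481–490 (2006)
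2. Alberti, G., Ambrosio, L., Cannarsa, P.: On the singularities of convex functions. Manuscripta Math. **76**, 421–435 (1992)
3. Altangerel, L., Boţ, R.I., Wanka, G.: Conjugate duality in vector optimization and some applications to the vector variational inequality. J. Math. Anal. Appl. **329**, 1010–1035 (2007)
4. Anderson, R.D., Klee, V.L.: Convex functions and upper semi-continuous collections. Duke Math. J. **19**, 349–357 (1952)
5. Aubin, J.P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston (1990)
6. Bing, R.H.: Higher-dimensional hereditarily indecomposable continua. Trans. Am. Math. Soc. **71**, 267–273 (1951)
7. Charitha, C., Dutta, J.: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6**, 497–510 (2010)
8. Chen, G.Y., Goh, C.J., Yang, X.Q.: On gap functions for vector variational inequalities. In: Giannessi, F. (ed.) Vector Variational Inequalities and Vector Equilibria. Kluwer, Dordrecht (2000)
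9. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
10. Fenchel, W.: Convex Cones, Sets and Functions. Lecture notes, Princeton University (1953)
11. Giannessi, F.: Theorems of the alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, New York (1980)
12. Jahn, J.: Vector Optimization: Theory, Applications, and Extensions. Springer, Berlin (2004)
13. Kannai, Y., Mantel, R.: Non-convexifiable Pareto sets. Econometrica **46**, 571–575 (1978)
14. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
15. Krasinkiewicz, J.: On mappings with hereditarily indecomposable fibers. Bull. Polish Acad. Sci. Math. **44**, 147–156 (1996)
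16. Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. **34**, 745–765 (1998)
17. Levin, M.: Bing maps and finite-dimensional maps. Fund. Math. **151**, 47–52 (1996)
18. Li, S.J., Yan, H., Chen, G.Y.: Differential and sensitivity properties of gap functions for vector variational inequalities. Math. Methods Oper. Res. **57**, 377–391 (2003)
19. Ma, H.Q., Huang, N.J., Wu, M., O'Regan, D.: A new gap function for vector variational inequalities with an application. J. Appl. Math. **2013**, Article ID 423040 (2013)
20. Meng, K.W., Li, S.J.: Differential and sensitivity properties of gap functions for Minty vector variational inequalities. J. Math. Anal. Appl. **337**, 386–398 (2008)
21. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
22. Yang, X.Q., Yao, J.C.: Gap functions and existence of solutions to set-valued vector variational inequalities. J. Optim. Theory Appl. **115**, 407–417 (2002)
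23. Zhu, S.K., Li, S.J., Teo, K.L.: Differential properties and optimality conditions for generalized weak vector variational inequalities. Positivity **17**, 443–457 (2013)
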